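# Summing Kernelized Cumulants: Sharp Growth in the Degree and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized cumulants give a semi-metric between probability measures in every degree, and summing them all has been proposed as a way to obtain a metric. We ask when this sum converges, how well it can be estimated, and whether it differs from a maximum mean discrepancy (MMD). The answers rest on a dimension-free inequality. For all $m$ beyond an absolute constant, the supremum of the Hilbert norm of a degree-$m$ kernelized cumulant equals the supremum over two-point laws. It is about $2(m-1)!(D/\pi)^m$, where $D$ is the diameter of the feature set. Mixed cumulants obey the same law. In every degree, the minimax estimation error from $N$ samples is this size times $\min\{1,m/\sqrt N\}$, up to absolute constants. The distance between cumulant generating functions at scale $t$ is equivalent to an MMD when $tD<\pi$, and takes infinite values when $tD>\pi$. At $tD=\pi$ it is bounded, but its minimax rate drops to $N^{-1/4}$.

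## 1 Introduction

The moments of a bounded random variable grow at most geometrically, but its cumulants can grow much faster. For a fair coin with values $0$ and $1$, every moment equals $1/2$, while the cumulant of even degree $m$ has modulus about $2(m-1)!/\pi^m$. This growth matters as soon as cumulants of all degrees are used together.

**Kernelized cumulants.** Bonnier, Oberhauser and Szabó (2023) introduced cumulants in reproducing kernel Hilbert spaces (RKHSs). They obtained a squared semi-metric $d^{\mathbf i}$ for every multi-index $\mathbf i$, with the squared MMD (Gretton et al., 2012) in degree one. For kernels that merely separate points, they suggested summing over all $\mathbf i$ to get a metric. They did not discuss convergence, and the coin shows that the plain sum diverges. This leads to our question: *with which weights can all kernelized cumulants be summed, and when does the sum go beyond a mean embedding?* To answer it, one needs the exact dependence on the degree of both the size of a cumulant and its sensitivity to the measure.

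**Earlier bounds and rates.** For binary variables, the extremal problem for cumulants goes back to Bruno, Rota and Torney (1999). The value for the fair coin also appears in the study of multipartite correlations (Tran et al., 2017). However, even a sharp scalar bound controls a cumulant tensor only on product vectors. In infinite dimension this does not bound the Hilbert norm, which is the norm that kernel statistics compute.

The closest applicable bound we know is that of Zhang (2025), who takes absolute values in the partition formula. That argument carries over to tensors, and its centred version gives $1.146\ldots$ in place of $\pi$, an exponential loss. Minimax rates are known in degree one (Tolstikhin, Sriperumbudur and Muandet, 2017). Tang, Han and Zhang (2026) study cumulant tensors of fixed degree on $\mathbb R^p$ in spectral norm. Neither work addresses growth in the degree.

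**Contribution.** We find the exact supremum of the norm of every kernelized cumulant of large degree, and its order in all degrees (Theorem 1). We determine the minimax risk simultaneously in the degree, the sample size and the kernels, and show that the plug-in estimator attains it (Theorem 2). Under a mild regularity condition on the weights, we then characterize when the sum is bounded and when it is dominated by an MMD, and find its minimax risk (Theorem 3).

The proof separates laws that are far from a fair coin from those that are close to one. For the former, the moment series is invertible in a Banach algebra of tensors. For the latter, we follow the two nearest zeros of a scalar generating function and show that the other directions contribute less than is lost by moving these zeros.

**Broader impact & limitations.** This work is theoretical and contains no experiments. The absolute constants, including the degree from which Theorem 1 is exact, come from compactness and are not explicit. The rates are worst-case over all probability measures. Computational cost is not considered.

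**Outline.** Section 2 fixes notation and treats two-point laws. Section 3 states the results. Appendix A provides the tensor algebra we need, and Appendix B contains the proofs.

## 2 Cumulants of features and of coins

Throughout, $c,C>0$ denote absolute constants that may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$, and $[m]=\{1,\dots,m\}$. Tensor products carry their Hilbert norm.

**Joint cumulants.** For bounded random vectors $X_1,\dots,X_m$ in separable real Hilbert spaces $H_1,\dots,H_m$, let
$$
\mu_I=\mathbb E\bigotimes_{l\in I}X_l,\qquad 
\kappa(X_1,\dots,X_m)=\sum_{\sigma}(-1)^{|\sigma|-1}(|\sigma|-1)!\bigotimes_{I\in\sigma}\mu_I .
$$
The sum runs over the partitions of $[m]$, and tensor factors are always put in increasing order. The cumulant is multilinear, and it is translation invariant for $m\ge2$.

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ be a product of Polish spaces with bounded continuous kernels $k_j$ and feature maps $\Phi_j(x)=k_j(x,\cdot)$. Put
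$$
D_j=\sup_{x,y}\|\Phi_j(x)-\Phi_j(y)\|,\qquad D^{\mathbf i}=D_1^{i_1}\cdots D_d^{i_d},
$$
and assume that every $D_j$ is positive.

**Definition 1** (Bonnier et al., 2023). Let $(\xi_1,\dots,\xi_d)\sim\gamma$ and $\mathbf i\in\mathbb N^d\setminus\{0\}$. The kernelized cumulant $\kappa^{\mathbf i}(\gamma)$ is the joint cumulant of the list in which $\Phi_j(\xi_j)$ occurs $i_j$ times. Its degree is $\deg(\mathbf i)=\sum_j i_j$, and $d^{\mathbf i}(\gamma,\eta)=\|\kappa^{\mathbf i}(\gamma)-\kappa^{\mathbf i}(\eta)\|^2$.

**Coins.** Let $\beta_m(\theta)$ be the $m$-th cumulant of a Bernoulli variable with mean $p_\theta=1/(1+e^\theta)$, and set
$$
b_m=\sup_\theta|\beta_m(\theta)|,\qquad s_m=\frac{(m-1)!}{\pi^m}.
$$
The cumulant generating function has derivative $1/(1+e^{\theta-\zeta})$ at $\zeta$, so $\beta_{m+1}=-\beta_m'$. The partial fraction expansion of $\beta_2=1/(4\cosh^2(\theta/2))$ then gives
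$$
\beta_m(\theta)=-(m-1)!\sum_{n\in\mathbb Z\text{ odd}}(\theta+\mathrm i\pi n)^{-m}\qquad(m\ge2).
$$
Hence, for $m\ge2$,
$$
|\beta_m|\le3s_m,\qquad \beta_m(0)=0\ \ (m\text{ odd}),\qquad b_m=|\beta_m(0)|=2s_m(1+3^{-m}+5^{-m}+\cdots)\ \ (m\text{ even}).\tag{1}
$$
Taking $\theta=\pi\tan(\pi/2m)$ for odd $m$ shows that $b_m/s_m\to2$ along all integers.

**Example 2.1** (Two-point laws). For $x,y\in\mathcal X$ let $\gamma_\theta=(1-p_\theta)\delta_x+p_\theta\delta_y$. Then
$$
\kappa^{\mathbf i}(\gamma_\theta)=\beta_m(\theta)\bigotimes_{j}\big(\Phi_j(y_j)-\Phi_j(x_j)\big)^{\otimes i_j},\qquad m=\deg(\mathbf i),\tag{2}
$$
up to a term independent of $\theta$ when $m=1$. Thus $\sup_\gamma\|\kappa^{\mathbf i}(\gamma)\|\ge b_mD^{\mathbf i}$ for $m\ge2$. Also, $\sum_{\mathbf i}d^{\mathbf i}(\gamma_0,\delta_x)=\infty$ whenever $x$ and $y$ have different features.

## 3 Kernelized cumulants of high degree

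In high degree, no law does better than the two-point laws, whatever the dimension of the feature spaces.

**Theorem 1** (Largest kernelized cumulant). *There are absolute constants $C$ and $m_0$ such that the following holds for all $d$, all kernels as above, and all $\mathbf i$ of degree $m\ge2$.*

1. *$\|\kappa^{\mathbf i}(\gamma)\|\le Cs_mD^{\mathbf i}$ for every probability measure $\gamma$.*
2. *If $m\ge m_0$, then*
$$\sup_\gamma\|\kappa^{\mathbf i}(\gamma)\|=b_mD^{\mathbf i}.$$
*A law attains this value if and only if $(\Phi_j(\xi_j))_{j:\,i_j>0}$ takes exactly two values, at distance $D_j$ in each coordinate $j$, with probabilities $p_\theta$ and $1-p_\theta$ where $|\beta_m(\theta)|=b_m$.*

**Example 3.1** (Gaussian kernel). On $\mathbb R^n$ we have $D=\sqrt2$, so the supremum is $2^{m/2}b_m$ for $m\ge m_0$. The smallest ball containing all features has diameter $2$. Any bound that uses only an enclosing ball therefore loses a factor of at least $2^{m/2}$.

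**Example 3.2** (Streitberg interaction). For $\mathbf i=(1,\dots,1)$, the cumulant is the kernel Streitberg interaction (Liu et al., 2023). For $d\ge m_0$, dividing its norm by $b_dD_1\cdots D_d$ gives a coefficient whose supremum is exactly $1$.

**Example 3.3** (Part 2 fails for $m=3$). We have $b_3^2=1/108$. The kernel $k(x,y)=\frac12\mathbf 1_{x=y}$ has $D=1$, and the uniform law on $n$ points has $\|\kappa^{(3)}\|^2=(n-1)(n-2)/(8n^3)$. For $n=5$ this is $3/250>1/108$.

### 3.1 Finite-sample statistics

Let $\hat\gamma_N$ be the empirical measure of $N$ independent samples from $\gamma$. Substituting empirical measures into $d^{\mathbf i}$ gives the V-statistics of Bonnier et al. Infima below run over all estimators based on the sample.

**Theorem 2** (Minimax risk in every degree). *Let $\deg(\mathbf i)=m\ge1$.*

1. *There is a kernel $K_{\mathbf i}$ on $\mathcal X$, bounded by $1$, such that $d^{\mathbf i}\le C(ms_mD^{\mathbf i})^2\,\mathrm{MMD}^2_{K_{\mathbf i}}$.*
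2. *For every $N\ge1$,*
$$
\inf_{\hat\kappa}\sup_\gamma\mathbb E\|\hat\kappa-\kappa^{\mathbf i}(\gamma)\|^2\ \asymp\ \sup_\gamma\mathbb E\,d^{\mathbf i}(\hat\gamma_N,\gamma)\ \asymp\ (s_mD^{\mathbf i})^2\min\Big\{1,\frac{m^2}{N}\Big\}.
$$

So a cumulant can be estimated with an error that is negligible compared with its range exactly when $m=o(\sqrt N)$.

### 3.2 Metrics from all degrees

For weights $w_{\mathbf i}\ge0$ define
$$
d_w=\sum_{\mathbf i\ne0}w_{\mathbf i}\,d^{\mathbf i},\qquad W_m=s_m^2\sum_{\deg(\mathbf i)=m}w_{\mathbf i}\,(D^{\mathbf i})^2 .
$$
When the feature maps are injective, the kernelized cumulants determine the measure (Bonnier et al., 2023, Theorem 2). In that case $\sqrt{d_w}$ is a metric whenever it is finite and all weights are positive.

Since the odd cumulants of a fair coin vanish from degree three on, we ask that the weights do not favour one parity.

**Definition 2** (Balanced weights). The weights are $L$-balanced if $W_m\le L(W_{m-1}+W_{m+1})$ for all $m\ge2$.

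**Theorem 3** (Summing all cumulants). *Let the weights be $L$-balanced.*

1. *$d_w$ is bounded if and only if $\sum_mW_m<\infty$.*
2. *$d_w\le\mathrm{MMD}_K^2$ for some bounded measurable kernel $K$ on $\mathcal X$ if and only if $\sum_mm^2W_m<\infty$.*
3. *With constants depending only on $L$,*
$$
\inf_{\hat\kappa}\sup_\gamma\mathbb E\sum_{\mathbf i}w_{\mathbf i}\|\hat\kappa^{\mathbf i}-\kappa^{\mathbf i}(\gamma)\|^2\ \asymp\ \sup_\gamma\mathbb E\,d_w(\hat\gamma_N,\gamma)\ \asymp\ \sum_mW_m\min\Big\{1,\frac{m^2}N\Big\}.
$$

*The "if" statements and the upper bounds hold for arbitrary weights.*

The most natural weights compare cumulant generating functions in the tensor algebra.

**Corollary 1** (Phase transition). *Let $d=1$, $t>0$ and $\Delta_t^2=\sum_{m\ge1}t^{2m}d^{(m)}/(m!)^2$.*

1. *If $tD<\pi$, then $\Delta_t$ is equivalent to the MMD of the kernel $k_t=\sum_{m\ge0}t^{2m}k^m/(m!)^2$, up to factors depending only on $t$ and $k$.*
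2. *If $tD=\pi$, then $\Delta_t$ is bounded, but no MMD with a bounded kernel dominates it. Its minimax root mean squared error is of order $N^{-1/4}$.*
3. *If $tD>\pi$, then $\Delta_t(\gamma,\eta)=\infty$ for some $\gamma,\eta$.*

## 4 Conclusion

At high degree, the worst-case size and estimation error of a kernelized cumulant depend on the kernel only through the diameter of its features, and two-point laws are extremal. This settles which balanced sums over all degrees are bounded. A bounded sum escapes domination by every bounded mean embedding exactly when it loses the parametric rate. We do not know the smallest admissible $m_0$ in Theorem 1, and Example 3.3 shows only that $m_0\ge4$.

## A Technical background

### A.1 Series of symmetric tensors

A *series* over a real Hilbert space $H$ is a sequence $F=(F_n)_{n\ge0}$, with $F_n$ a symmetric tensor in the complexification of $H^{\otimes n}$. We identify it with the formal function $F(z)=\sum_n\langle F_n,z^{\otimes n}\rangle$, where the pairing is bilinear. Multiplying functions corresponds to the symmetrized tensor product, so $\|F_aG_b\|\le\|F_a\|\|G_b\|$. Hence the series with
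$$
\|F\|_r=\sum_nr^n\|F_n\|<\infty
$$
form a commutative unital Banach algebra $\mathcal A_r$. We write $\dot F=(nF_n)_n$. The map $F\mapsto\dot F$ is a derivation, and it is continuous from $\mathcal A_{2r}$ to $\mathcal A_r$.

Call a random vector $Z$ *admissible* if it is centred and its support has diameter at most $1$. Then $\|Z\|\le1$. Its moment series and its *defect* are
$$
M_Z=\mathbb E\exp(Z)=\big(\mathbb EZ^{\otimes n}/n!\big)_n,\qquad \delta(Z)=\tfrac14-\sup_{\|u\|=1}\operatorname{Var}\langle Z,u\rangle\ \ge0 .
$$

### A.2 Multilinear coefficients

An *admissible family* is a list $X_1,\dots,X_m$ of admissible vectors with any joint law. To it we attach the admissible vector
$$
Z=m^{-1/2}(X_1,\dots,X_m)\in H=H_1\oplus\dots\oplus H_m ,
$$
and we write $M=M_Z$. For $I\subseteq[m]$ with $|I|=a$, let $\Pi_I$ be the orthogonal projection of $H^{\otimes a}$ onto $\bigotimes_{l\in I}H_l$. For a series $F$ over $H$ put
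$$
[F]_I=m^{a/2}\,a!\,\Pi_IF_a .
$$
Pairing $[F]_I$ with $\bigotimes_{l\in I}h_l$ gives the coefficient of $\prod_{l\in I}t_l$ in $F(\sqrt m\sum_{l\in I}t_lh_l)$. Therefore
$$
[FG]_J=\sum_{I\subseteq J}[F]_I\otimes[G]_{J\setminus I},\qquad [M]_I=\mu_I,\qquad [\dot M/M]_{[m]}=m[\log M]_{[m]}=m\,\kappa(X_1,\dots,X_m).\tag{3}
$$

Put $\nu_I=[1/M]_I$. These tensors are determined by $\nu_\emptyset=1$ and $\sum_{I\subseteq J}\mu_I\otimes\nu_{J\setminus I}=0$ for $J\neq\emptyset$. So $\nu_I$ depends only on $(X_l)_{l\in I}$, and the numbers
$$
U_m=\sup\Big\{\frac{\pi^n}{n!}\|\nu_{[n]}\|:\ 0\le n\le m,\ X_1,\dots,X_n\text{ admissible}\Big\}
$$
are finite. Our main task is to show that they are bounded.

The permuted copies of the spaces $\bigotimes_{l\in I}H_l$, $|I|=a$, are mutually orthogonal in $H^{\otimes a}$. By symmetry of $F_a$, this gives $a!\sum_{|I|=a}\|\Pi_IF_a\|^2\le\|F_a\|^2$. By Cauchy–Schwarz,
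$$
\sum_{|I|=a}\|[F]_I\|\le\big(m^am!/(m-a)!\big)^{1/2}\|F_a\|.
$$
Together with (3), this shows that whenever $F_0=0$,
$$
\frac{\pi^m}{m!}\big\|[F/M]_{[m]}\big\|\le U_{m-1}\sum_{a=1}^m\lambda_{m,a}\,\pi^a\|F_a\|,\qquad \lambda_{m,a}=\Big(\frac{m^a(m-a)!}{m!}\Big)^{1/2}.\tag{4}
$$
For fixed $a$ we have $\lambda_{m,a}\to1$ as $m\to\infty$. Moreover $\lambda_{m,a}\le e^{a/2}$, because $\binom ma\ge(m/a)^a$ and $a!\ge(a/e)^a$.

The next lemma shows that directions orthogonal to a fixed vector contribute little to the top coefficient. Its proof adapts a standard device for elementary symmetric polynomials of numbers with zero sum, namely multiplying by the exponential of minus that sum.

**Lemma 1** (Transverse directions). *Let $u\in H$ be a unit vector. Then $\|[u^m]_{[m]}\|\le m!$. If $1\le j\le m$ and $T$ is a real symmetric $j$-tensor over $u^\perp$, then*
$$
\big\|[u^{m-j}T]_{[m]}\big\|\le m!\,e^j\,(j/m)^{j/4}\,\|T\|.
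$$

*Proof.* Write $a=\sqrt m\,u=(a_1,\dots,a_m)$, so that $\sum_l\|a_l\|^2=m$. The first claim says $\prod_l\|a_l\|\le1$, which is the AM–GM inequality.

For $t>0$ consider the Fock norm $\|F\|_{\mathcal F}^2=\sum_nt^nn!\|F_n\|^2$. For real $v,v'$ it satisfies $\langle e^v,e^{v'}\rangle_{\mathcal F}=e^{t\langle v,v'\rangle}$. Consequently, multiplication is an isometry from the tensor product of the Fock spaces over the $H_l$ to the Fock space over $H$ (Parthasarathy, 1992, §19).

For $h\in H_l$ let $A_lh$ be the series $y\mapsto\langle h,a_l+y\rangle e^{-\langle a_l,y\rangle}$ over $H_l$. It is the derivative at $s=0$ of $e^{s\langle h,a_l\rangle}e^{sh-a_l}$. Differentiating the inner product of two such exponentials gives
$$
\|A_lh\|_{\mathcal F}^2=e^{t\|a_l\|^2}\big((1-t)^2\langle h,a_l\rangle^2+t\|h\|^2\big).
$$
By AM–GM again, $\prod_l\|A_l\|^2\le e^{tm}(1-t+t^2)^m\le e^{mt^2}$.

Now let $h\in H_1\otimes\dots\otimes H_m$ be a unit vector. Then $(\bigotimes_lA_l)h$ is the series $y\mapsto\langle h,(a+y)^{\otimes m}\rangle e^{-\langle a,y\rangle}$. Restricting to $u^\perp$ does not increase the Fock norm, and it removes the exponential. So the degree-$j$ part $P$ of the restriction satisfies
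$$
t^jj!\,\|P\|^2\le e^{mt^2},\qquad \langle P,T\rangle=\binom mj m^{(m-j)/2}\langle h,u^{m-j}T\rangle .
$$
Taking the supremum over $h$,
$$
\frac1{m!}\big\|[u^{m-j}T]_{[m]}\big\|\le m^{j/2}\binom mj^{-1}(t^jj!)^{-1/2}e^{mt^2/2}\|T\|.
$$
Choose $t=\sqrt{j/m}$, and use $\binom mj\ge(m/j)^j$ and $j!\ge(j/e)^j$. ∎

## B Proofs

We treat $\nu_{[m]}$ and the cumulant together. Let $G$ be either $1$ or $\dot M$, and let $Q=G/M$. By (3),
$$
\frac{\pi^m}{m!}\|[Q]_{[m]}\|=\begin{cases}\pi^m\|\nu_{[m]}\|/m!&\text{if }G=1,\\ \|\kappa(X_1,\dots,X_m)\|/s_m&\text{if }G=\dot M.\end{cases}
$$

### B.1 Laws far from a fair coin

The first lemma follows Gelfand's proof of Wiener's lemma. The second is a compactness statement in the spirit of Lovász and Szegedy (2007).

**Lemma 2** (Invertibility). *If $Z$ is admissible and $\delta(Z)>0$, then $M_Z$ is invertible in $\mathcal A_\pi$.*

*Proof.* In a commutative unital complex Banach algebra, characters have norm one, and an element is invertible if no character vanishes on it (Rudin, 1991, Chapters 10–11). On tensors of degree one, a character $\chi$ of $\mathcal A_\pi$ is therefore the pairing with some $x+\mathrm iy$, where $\|x\|^2+\|y\|^2\le\pi^2$. By continuity and multiplicativity, $\chi(M_Z)=\mathbb Ee^{\langle Z,x\rangle+\mathrm i\langle Z,y\rangle}$.

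Suppose this is zero. The variable $\langle Z,y\rangle$ lies in some interval $[a-\pi/2,a+\pi/2]$. The real part of $e^{-\mathrm ia}\chi(M_Z)=0$ forces it to lie at the endpoints almost surely, and the imaginary part forces both endpoints to occur. Hence $\|y\|=\pi$ and $x=0$, and then the endpoints are equally likely. This gives $\operatorname{Var}\langle Z,y/\pi\rangle=1/4$, a contradiction. ∎

**Lemma 3** (Compactness). *Let $Z_1,Z_2,\dots$ be admissible. One can embed the closed linear spans of their supports isometrically in $\ell^2$ so that, along a subsequence, $M_{Z_n}\to M_{Z_\infty}$ in every $\mathcal A_r$ for some admissible $Z_\infty$. In particular, $\delta(Z_n)\to\delta(Z_\infty)$.*

*Proof.* Choose the embeddings so that each covariance is diagonal with decreasing entries. Its trace is at most $1$, so its $q$-th entry is at most $1/q$.

The unit ball of $\ell^2$ is compact and metrizable for coordinatewise convergence. So a subsequence converges in law, for this topology, to some $Z_\infty$, and all joint moments of the coordinates converge. The set $\{(x,y):\|x-y\|\le1\}$ is closed for this topology. Hence $Z_\infty$ is admissible, and its covariance is diagonal with the same bounds.

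Let $P$ be the projection on the first $q$ coordinates, and let $Z$ be any $Z_n$ or $Z_\infty$. For a real random variable $g$, Cauchy–Schwarz gives $\|\mathbb E[g\,(Z-PZ)]\|^2\le\mathbb Eg^2/q$. Summing over the coordinates $g$ of $Z^{\otimes(a-1)}$, we get
$$
\|(1-P^{\otimes a})\,\mathbb EZ^{\otimes a}\|^2\le a\,\big\|\mathbb E[(Z-PZ)\otimes Z^{\otimes(a-1)}]\big\|^2\le a/q .
$$
So each moment tensor converges in norm. All moment tensors have norm at most $1$, and convergence in $\mathcal A_r$ follows by dominated convergence. ∎

**Proposition 1** (Far from a coin). *For all $\delta_0,\alpha>0$ there is $m_1$ such that every admissible family with $m\ge m_1$ and $\delta(Z)\ge\delta_0$ satisfies*
$$
\frac{\pi^m}{m!}\|[Q]_{[m]}\|\le\alpha\,U_{m-1}
$$
*for both choices of $G$.*

*Proof.* Otherwise there are counterexamples with $m\to\infty$, all with the same choice of $G$. Apply Lemma 3 to their vectors $Z$, and mark limits by $\infty$. The embeddings do not change the norms of the components of any series built from $M$. Since $\delta(Z_\infty)\ge\delta_0$, Lemma 2 gives $Q^\infty=G^\infty/M^\infty\in\mathcal A_\pi$.

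Split $Q=Q_{\le n}+Q_{>n}$ by degree, and set
$$
F=G-MQ_{\le n}=MQ_{>n}.
$$
Fix $n$ so large that $\|F^\infty\|_\pi<\alpha$. The truncation $Q_{\le n}$ is a polynomial in finitely many components of $M$. Hence $F^\infty$ lies in every $\mathcal A_r$, and $F\to F^\infty$ in each of them.

We have $F_0=0$, and $[Q]_{[m]}=[F/M]_{[m]}$ once $m>n$. The sum in (4) is at most
$$
\|F-F^\infty\|_{\pi\sqrt e}+\sum_{a\le m}\lambda_{m,a}\pi^a\|F_a^\infty\|.
$$
By dominated convergence this tends to $\|F^\infty\|_\pi<\alpha$, a contradiction. ∎

### B.2 Laws close to a fair coin

In this subsection $\delta(Z)\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. The constants $c,C$ do not depend on it.

Let $u$ be a unit eigenvector for the largest eigenvalue of the covariance of $Z$. Since $\langle Z,u\rangle$ lies in an interval of length one, we can write
$$
Z=(S-p)u+Y,\qquad S\in[0,1],\quad p=\mathbb ES,\quad Y\perp u .
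$$
Here $\|Y\|\le1$ and $\mathbb EY=\mathbb E[SY]=0$. Put $\varepsilon=\mathbb E[S(1-S)]$. Then $\delta(Z)=(p-\frac12)^2+\varepsilon$.

For an independent copy $(S',Y')$, the diameter bound gives
$$
\|Y-Y'\|^2\le1-(S-S')^2\le2(1-S+S').
$$
Multiply by $S(1-S')$ and take expectations. The cross term vanishes, leaving
$$
(1-p)\,\mathbb E[S\|Y\|^2]+p\,\mathbb E[(1-S)\|Y\|^2]\le2\varepsilon.
$$
Together with the error bound for linear interpolation, we obtain
$$
\mathbb E\|Y\|^2\le C\varepsilon,\qquad |e^{\zeta S}-(1-S)-Se^\zeta|\le CS(1-S)\quad(|\zeta|\le3\pi).\tag{5}
$$

We first study the direction $u$ alone. Let $f(\zeta)=\mathbb Ee^{\zeta S}$, and let $\kappa_m(S)$ be the $m$-th cumulant of $S$.

**Lemma 4** (The two nearest zeros). *In the disc $|\zeta|\le2\pi$, the function $f$ has exactly two zeros $\rho,\bar\rho$. They satisfy*
$$
\operatorname{Im}\rho\ge\pi+c\varepsilon,\qquad |f(\zeta)|\ge c\operatorname{dist}(\zeta,\{\rho,\bar\rho\})\quad(|\zeta|\le2\pi).
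$$
*For all $m$ beyond an absolute constant, $|\kappa_m(S)|\le b_m-cs_m\min\{1,m\varepsilon\}$.*

*Proof.* Let $f_\theta(\zeta)=1-p_\theta+p_\theta e^\zeta$, and choose $\theta$ with $p_\theta=p$. By (5), $|f-f_\theta|\le C\varepsilon$ for $|\zeta|\le3\pi$. So $f$ is uniformly close to $f_0$, whose zeros in the disc are $\pm\mathrm i\pi$. By Rouché's theorem, $f$ has exactly two zeros in the disc, $\rho$ near $\mathrm i\pi$ and $\bar\rho$. The minimum modulus principle for $f/((\zeta-\rho)(\zeta-\bar\rho))$ gives the lower bound on $|f|$. Evaluating that bound at the zero $\theta+\mathrm i\pi$ of $f_\theta$ gives $|\rho-\theta-\mathrm i\pi|\le C\varepsilon$.

Write $\rho=a+\mathrm iv$. Then $\mathbb E[e^{aS}\sin(vS)]=0$, which rules out $0<v<\pi$. Since $\sin(\pi S)\ge S(1-S)$,
$$
c\varepsilon\le\mathbb E[e^{aS}\sin(\pi S)]=\mathbb E[e^{aS}(\sin(\pi S)-\sin(vS))]\le C(v-\pi).
$$
We may thus write $\rho=(1+\tau)(\theta'+\mathrm i\pi)$ with $\theta'$ real, $c\varepsilon\le\tau\le C\varepsilon$ and $|\theta'-\theta|\le C\varepsilon$.

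By the residue theorem,
$$
\frac{\kappa_m(S)}{(m-1)!}=-2\operatorname{Re}\rho^{-m}+J(f),\qquad J(f)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=2\pi}\frac{f'(\zeta)}{f(\zeta)}\frac{d\zeta}{\zeta^m}.
$$
The same formula holds for $\beta_m(\theta')$, with $\theta'+\mathrm i\pi$ and $f_{\theta'}$ in place of $\rho$ and $f$. We have $|J(f_{\theta'})|\le C(2\pi)^{-m}$. Since $|f-f_{\theta'}|\le C\varepsilon$ for $|\zeta|\le3\pi$, we also have $|J(f)-J(f_{\theta'})|\le C\varepsilon(2\pi)^{-m}$. With $q=(1+\tau)^{-m}$ the residues cancel in $\kappa_m(S)-q\beta_m(\theta')$, so
$$
|\kappa_m(S)-q\beta_m(\theta')|\le C2^{-m}s_m(\varepsilon+1-q).
$$
Now $1-q\ge m\tau/(1+m\tau)\ge c\min\{1,m\varepsilon\}\ge c\varepsilon$. Hence
$$
|\kappa_m(S)|\le b_m-(1-q)(b_m-C2^{-m}s_m),
$$
and $b_m/s_m\to2$ finishes the proof. ∎

**Proposition 2** (Close to a coin). *There are absolute constants $\delta_0>0$ and $m_2$ such that every admissible family with $m\ge m_2$ and $\delta(Z)\le\delta_0$ satisfies*
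$$
\|\nu_{[m]}\|\le C\,m!\,\pi^{-m},\qquad \|\kappa(X_1,\dots,X_m)\|\le b_m-cs_m\min\{1,m\varepsilon\}.
$$

*Proof.* For $y\perp u$ expand $Q(\zeta u+y)=\sum_{n,j}\zeta^n\langle T_{n,j},y^{\otimes j}\rangle$, with real symmetric tensors $T_{n,j}$ over $u^\perp$. Then $Q_m=\sum_{j=0}^mu^{m-j}T_{m-j,j}$.

**Part 1: the terms with $j\ge1$.** Write $M(\zeta u+\cdot)=g(\zeta)+V(\zeta)$, where $g(\zeta)=e^{-p\zeta}f(\zeta)$. Here $V(\zeta)$ is the series over $u^\perp$ with components $\mathbb E[e^{\zeta(S-p)}Y^{\otimes j}]/j!$ for $j\ge1$.

For $|\zeta|\le2\pi$ these components have norm at most $C\varepsilon/j!$. For $j\ge2$ this follows from the first bound in (5). For $j=1$ it follows from the second, because $\mathbb EY=\mathbb E[SY]=0$.

Split $G=\tilde g+\tilde V$ in the same way. Then $(\tilde g,\tilde V)$ is either $(1,0)$ or $(\zeta g',\ \zeta\partial_\zeta V+\dot V)$. Put $R=4\pi e$. By Cauchy's estimate, for $|\zeta|\le\pi$,
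$$
|g|,|\tilde g|\le C,\qquad \|V\|_R,\|\tilde V\|_R\le C\varepsilon .
$$
As formal series over $u^\perp$,
$$
\frac GM-\frac{\tilde g}g=(g\tilde V-\tilde gV)\sum_{l\ge1}\frac{(-V)^{l-1}}{g^{l+1}}.
$$
Only the terms with $l\le j$ contribute in degree $j$. So the function $\sum_n\zeta^nT_{n,j}$ is holomorphic for $|\zeta|<\pi$, with norm at most
$$
R^{-j}\sum_{l=1}^j(C\varepsilon)^l|g(\zeta)|^{-l-1}.
$$

Let $x=j/m$ and consider the circle $|\zeta|=r=\pi2^{-x}$. By Lemma 4, $|\rho|-r\ge c(\varepsilon+x)$. The mean of $|\zeta-\rho|^{-2}$ over this circle is $(|\rho|^2-r^2)^{-1}$, and likewise for $\bar\rho$. Hence, by Lemma 4 again, the mean of $|g|^{-l-1}$ is at most $(C/(\varepsilon+x))^l$. Since $r^{-(m-j)}\le2^j\pi^{j-m}$, Cauchy's formula gives
$$
\pi^m\|T_{m-j,j}\|\le(2e)^{-j}\sum_{l=1}^j\Big(\frac{C\varepsilon}{\varepsilon+x}\Big)^l .
$$
Apply Lemma 1 and use $x^{j/4}\le x^{l/4}$ to get
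$$
\frac{\pi^m}{m!}\big\|[u^{m-j}T_{m-j,j}]_{[m]}\big\|\le2^{-j}\sum_{l=1}^j\Big(\frac{C\varepsilon x^{1/4}}{\varepsilon+x}\Big)^l .
$$
Because $\varepsilon^{3/4}x^{1/4}\le\varepsilon+x$, the ratio of this geometric sum is at most $C\varepsilon^{1/4}$. We choose $\delta_0$ so that this is at most $1/2$. The sum is then at most twice its first term, hence at most $C(j/m)^{1/4}\min\{1,m\varepsilon\}$. Summing over $j$, and using Lemma 1 for $j=0$, yields
$$
\frac{\pi^m}{m!}\|[Q]_{[m]}\|\le\pi^m|T_{m,0}|+Cm^{-1/4}\min\{1,m\varepsilon\}.\tag{6}
$$

**Part 2: the term with $j=0$.** If $G=1$, then $T_{m,0}$ is the coefficient of $\zeta^m$ in $1/g$. By Lemma 4, $1/g$ is bounded on $|\zeta|=2\pi$, and inside it has two simple poles with bounded residues and modulus at least $\pi$. Thus $|T_{m,0}|\le C\pi^{-m}$, which gives the first claim.

If $G=\dot M$ and $m\ge2$, then $T_{m,0}=\kappa_m(S)/(m-1)!$. For large $m$, (6) and Lemma 4 give
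$$
\|\kappa(X_1,\dots,X_m)\|\le b_m-(c-Cm^{-1/4})\,s_m\min\{1,m\varepsilon\},
$$
and the second claim follows. ∎

### B.3 Proof of Theorem 1

Fix $\delta_0$ as in Proposition 2. That proposition and Proposition 1 with $\alpha=1$ give $U_m\le\max\{C,U_{m-1}\}$ for all large $m$. Hence
$$
U=\sup_mU_m<\infty.\tag{7}
$$
Now apply Proposition 1 with $\alpha=1/U$. For large $m$, families with $\delta(Z)\ge\delta_0$ satisfy $\|\kappa(X_1,\dots,X_m)\|\le s_m<b_m$. By Proposition 2, all other families satisfy $\|\kappa(X_1,\dots,X_m)\|\le b_m$, and strictly so unless $\varepsilon=0$.

If $\varepsilon=0$, then $S$ is a Bernoulli variable and $Y=0$ by (5). So $X_l=(S-p)a_l$ with $\sum_l\|a_l\|^2=m$. The diameter bound gives $\|a_l\|\le1$, so every $\|a_l\|$ equals $1$, and the cumulant has norm $|\kappa_m(S)|$.

Apply this to the centred features divided by their diameters $D_j$. With Example 2.1, this proves part 2 of the theorem, including the equality case. Part 1 follows from (1) for $m\ge m_0$, and from the triangle inequality in the partition formula for the finitely many smaller degrees. ∎

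### B.4 Upper bounds in Theorems 2 and 3

Fix $o\in\mathcal X$. Given $\mathbf i$, let $\phi_1,\dots,\phi_m$ list the maps $x\mapsto(\Phi_j(x_j)-\Phi_j(o_j))/D_j$, with the $j$-th repeated $i_j$ times. Under any law of $\xi$, the vectors $X_l=\phi_l(\xi)$ lie in the unit ball and become admissible after centring. The identities (3) do not require centring.

Let $\nu_I^\circ$ refer to the centred family. Since $1/M_Z=e^{-\mathbb EZ}/M_{Z-\mathbb EZ}$, (3) and (7) give
$$
\|\nu_J\|\le\sum_{I\subseteq J}\|\nu^\circ_{J\setminus I}\|\le Ue^\pi\,|J|!\,\pi^{-|J|}.
$$
Let $M^{(s)}$ be the moment series of $Z$ under the law $s\gamma+(1-s)\eta$. In each degree,
$$
\log M^{(1)}-\log M^{(0)}=\big(M^{(1)}-M^{(0)}\big)\int_0^1\frac{ds}{M^{(s)}}.\tag{8}
$$
Taking the coefficient $[\,\cdot\,]_{[m]}$ gives
$$
\sqrt{d^{\mathbf i}(\gamma,\eta)}\le C\,ms_mD^{\mathbf i}\sum_{I\subseteq[m]}\omega_I\|\mu_I(\gamma)-\mu_I(\eta)\|,\qquad \omega_I=\frac{\pi^{|I|}(m-|I|)!}{m!}.
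$$
Here $\sum_I\omega_I\le e^\pi$. Cauchy–Schwarz now proves part 1 of Theorem 2, with
$$
K_{\mathbf i}(x,y)=e^{-\pi}\sum_I\omega_I\prod_{l\in I}\langle\phi_l(x),\phi_l(y)\rangle .
$$

A kernel bounded by $1$ satisfies $\mathbb E\,\mathrm{MMD}^2(\hat\gamma_N,\gamma)\le1/N$. Also $d^{\mathbf i}\le C(s_mD^{\mathbf i})^2$, by Theorem 1 for $m\ge2$ and directly for $m=1$. These two facts give the upper bound in part 2 of Theorem 2.

Summing over $\mathbf i$ gives the upper bound and both "if" statements in Theorem 3. In its part 2 we take $K=C\sum_{\mathbf i}w_{\mathbf i}(ms_mD^{\mathbf i})^2K_{\mathbf i}$, where $m=\deg(\mathbf i)$. ∎

### B.5 Lower bounds in Theorems 2 and 3

**Slopes.** Let $0\le\theta\le1/m$. Taylor's formula, (1) and $s_{n+1}=ns_n/\pi$ give
$$
|\beta_m'(\theta)|=|\beta_{m+1}(\theta)|\ge\begin{cases}2s_{m+1}-\tfrac32s_{m+3}\theta^2\ \ge\ s_m\,m/\pi,&m\text{ odd},\\[2pt] 2s_{m+2}\theta-\tfrac32s_{m+3}\theta^2\ \ge\ s_m\,m^2\theta/\pi^2,&m\text{ even}.\end{cases}\tag{9}
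$$
In particular, $\beta_m$ is monotone on $[0,1/m]$.

**Two-point reduction.** We use Le Cam's method (Tsybakov, 2009, Chapter 2) with the laws $\gamma_\theta$ of Example 2.1. The Kullback–Leibler divergence between $\gamma_\theta$ and $\gamma_{\theta'}$ is at most $(\theta-\theta')^2/8$. If $|\theta-\theta'|\le N^{-1/2}$, Pinsker's inequality puts the laws of the two samples within total variation distance $1/4$.

The losses of any estimate under these two laws add up to at least $d_w(\gamma_\theta,\gamma_{\theta'})/2$. So the minimax risk is at least $d_w(\gamma_\theta,\gamma_{\theta'})/8$. Let the feature distances between $x_j$ and $y_j$ tend to $D_j$. By (2) and Fatou's lemma,
$$
\sup_{x,y}d_w(\gamma_\theta,\gamma_{\theta'})\ \ge\ \Lambda(\theta,\theta'):=\sum_mW_m\Big(\frac{\beta_m(\theta)-\beta_m(\theta')}{s_m}\Big)^2.\tag{10}
$$

For Theorem 2, take a single nonzero weight, $\theta=1/(2m)$ and $\theta'=\theta+\frac12\min\{1/m,N^{-1/2}\}$. By (9), $|\beta_m(\theta)-\beta_m(\theta')|\ge cs_m\min\{1,m/\sqrt N\}$, as required.

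**All degrees at once.** We claim that for $L$-balanced weights and $0<h\le1$,
$$
\frac1h\int_0^h\Lambda(\theta,0)\,d\theta\ \ge\ \frac c{1+8L}\sum_mW_m\min\{1,m^2h^2\}.\tag{11}
$$
Call $m$ *good* if it is odd with $mh\le3$, or even with $mh\ge1$. We first show that for good $m$, the mean of $(\beta_m(\theta)-\beta_m(0))^2$ over $[0,h]$ is at least $cs_m^2\min\{1,m^2h^2\}$.

- If $mh\le11$, this follows by integrating (9) and keeping only $\theta\le\min\{h,1/m\}$.
- If $mh>11$, then $m$ is even and $(m-1)h>10$. By (1), the mean of $\beta_m=-\beta_{m-1}'$ over $[0,h]$ has modulus at most $3s_{m-1}/h=3\pi s_m/((m-1)h)\le s_m$. Since $|\beta_m(0)|\ge2s_m$, Jensen's inequality gives the bound.

If $m$ is not good, then $m\ge2$, both $m-1$ and $m+1$ are good, and $\min\{1,m^2h^2\}\le4\min\{1,(m\pm1)^2h^2\}$. By balance, the good degrees therefore carry at least a fraction $1/(1+8L)$ of the sum in (11). This proves the claim.

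Taking $h=1$ in (11) gives the "only if" statement in part 1 of Theorem 3. Taking $h=N^{-1/2}$ gives the lower bound in part 3.

Finally, suppose $d_w\le\mathrm{MMD}_K^2$ with $|K|\le B$. Then $d_w(\gamma_\theta,\gamma_0)\le4B(p_\theta-\frac12)^2\le B\theta^2$ for all $x,y$, so $\Lambda(\theta,0)\le B\theta^2$ by (10). Dividing (11) by $h^2$ and letting $h\to0$ gives $\sum_mm^2W_m<\infty$. ∎

### B.6 Proof of Corollary 1

Here $W_m=(tD/\pi)^{2m}/m^2$. If $tD=\pi$, these weights are $1$-balanced, and $\sum_mm^{-2}\min\{1,m^2/N\}\asymp N^{-1/2}$. So part 2 follows from Theorem 3.

If $tD>\pi$, choose $x,y$ with $t\|\Phi(x)-\Phi(y)\|>\pi$. Then (1) and (2) give $\Delta_t(\gamma_0,\delta_x)=\infty$.

Let $tD<\pi$. Write $M_\gamma=\mathbb E_\gamma\exp\Phi(\xi)$ and $|F|_t^2=\sum_nt^{2n}\|F_n\|^2$. Then
$$
\Delta_t(\gamma,\eta)=|\log M_\gamma-\log M_\eta|_t,\qquad \mathrm{MMD}_{k_t}(\gamma,\eta)=|M_\gamma-M_\eta|_t .
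$$
Young's inequality gives $|FG|_t\le|F|_t\|G\|_t$.

Apply (7) and Theorem 1 to lists of identical vectors. For centred features, they bound the degree-$n$ components of $1/M_\gamma$ and $\log M_\gamma$ by $C(D/\pi)^n$. The mean embeddings are bounded, so after restoring the mean, $\|1/M_\gamma\|_t$ and $\|\log M_\gamma\|_t$ are bounded uniformly in $\gamma$.

Identity (8) now bounds $\Delta_t$ by a multiple of $\mathrm{MMD}_{k_t}$. The reverse bound follows in the same way from
$$
M_\gamma-M_\eta=(\log M_\gamma-\log M_\eta)\int_0^1\exp\big(s\log M_\gamma+(1-s)\log M_\eta\big)\,ds .\qquad∎
$$
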